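\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\jp}{\bm{\pi}}
\newcommand{\ptx}{\pi_{\text{tx}}}
\newcommand{\prx}{\pi_{\text{rx}}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\title{Sharp Cost Thresholds for Implicit Feedback in Finite Markov Decision Processes over Erasure Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter reports the state of a finite Markov decision process to a remote controller, paying $\beta$ per packet. Task rewards lie in $[0,1]$, the discount factor is $\gamma$, and packets and acknowledgments are erased with probabilities $\varepsilon$ and $\varphi$. A deterministic policy is \emph{revealing} if, almost surely, the controller's action shows whether each packet arrived. Planchon \emph{et al.} state that every Nash equilibrium is revealing, for any $\varphi$, when $\beta>\gamma\varepsilon(1-\varepsilon)/(1-\gamma)$. We show that this statement is false, and give short proofs of its corrected forms. Every \emph{optimal} policy is revealing when $\beta$ exceeds their constant divided by $1-\gamma(1-\varepsilon)(1-\varphi)$. For optimal policies, their constant is therefore correct when there are no acknowledgments. Every \emph{equilibrium} is revealing when $\beta>\gamma(1-\varepsilon)/(1-\gamma)$. One process with six states shows that neither threshold can be lowered.
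\end{abstract}

\section{Introduction}

In goal-oriented communication, a sensor sends an update only when the benefit to the application justifies the cost. The remote partially observable Markov decision process (POMDP) is a basic model of this trade-off~\cite{talli}: a transmitter sees the state but cannot act, while a receiver acts but sees only what is delivered to it. When both updates and acknowledgments (ACKs) can be lost, the transmitter may lose track of what the receiver knows, and the usual reductions to compact policies no longer apply.

Planchon \emph{et al.}~\cite{planchon} observed that this difficulty disappears under \emph{revealing} policies, in which every delivered packet changes the receiver's action. Let $\beta$ be the transmission cost, $\gamma$ the discount factor, and $\varepsilon$ and $\varphi$ the erasure probabilities of updates and ACKs. Their main theorem~\cite[Thm.~3]{planchon} states that every Nash equilibrium (NE) is revealing, for any $\varphi$, if
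\begin{equation}\label{eq:source}
\beta>\frac{\gamma\varepsilon(1-\varepsilon)}{1-\gamma}.
\end{equation}
They conclude that optimal policies are then revealing, and that the backward channel is unnecessary.

Our aim was a simpler proof of this theorem. \emph{We cannot prove it as stated, because it is false}, and so is the conclusion about optimal policies. We prove instead the best possible thresholds of this form. Our contributions, for finite models with task rewards in $[0,1]$ and deterministic policies, are the following:
\begin{itemize}
\item Every optimal policy is almost surely revealing if
\begin{equation}\label{eq:main}
\beta>\beta^*(\varphi):=\frac{\gamma\varepsilon(1-\varepsilon)}{(1-\gamma)\big(1-\gamma(1-\varepsilon)(1-\varphi)\big)}.
\end{equation}
Without a backward channel ($\varphi=1$), this is exactly~\eqref{eq:source}. The proof uses one Bellman equation and two contraction estimates, with no belief states and no result from~\cite{planchon};
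\item Every NE is almost surely revealing, for any $\varphi$, if $\beta>\gamma(1-\varepsilon)/(1-\gamma)$. The proof takes one paragraph;
\item Neither threshold can be lowered. Thus, for $0<\varepsilon<1$, condition~\eqref{eq:source} is insufficient for NEs at every $\varphi$, and for optimal policies at every $\varphi<1$;
\item In remote contextual multi-armed bandits (CMABs), condition~\eqref{eq:source} does suffice for optimal policies at every $\varphi$.
\end{itemize}
Sec.~\ref{sec:related} reviews earlier work, and Sec.~\ref{sec:system} defines the model. Sec.~\ref{sec:theory} gives the sufficient conditions, Sec.~\ref{sec:examples} gives the counterexamples, and Sec.~\ref{sec:conc} concludes. The proof of the main result is in Appendix~A.

\section{Related Work}\label{sec:related}

With reliable ACKs, the receiver's history is known to both agents, and the common information approach~\cite{nayyar} applies. Chakravorty and Mahajan~\cite{chakravorty} used it for estimation over packet-drop channels. Talli \emph{et al.}~\cite{talli} showed that, over an ideal link, the agents of a remote POMDP can restart from each delivered state. We borrow this restart idea.

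Unreliable ACKs have been studied for the estimation of linear systems by Nourian \emph{et al.}~\cite{nourian} and by Soleymani \emph{et al.}~\cite{soleymani}. The control input has also long served as a feedback link in stabilization problems: see Sahai and Mitter~\cite{sahai} and the discussion in~\cite{khojasteh}.

The closest work is~\cite{planchon}. The model, the notion of a revealing policy, and the fact that revealing transmissions keep the agents synchronized all come from that paper. So does the idea of postponing a non-revealing packet by one step. We use postponement only when the transmitter would be silent in the next step with or without an ACK, in which case it yields an exact identity. The other cases follow from a comparison with an explicit revealing policy. We are not aware of another proof or of an earlier correction of~\cite[Thm.~3]{planchon}.

\section{System Model}\label{sec:system}

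We use the model of~\cite{planchon}, and write $M=(1-\gamma)^{-1}$.

\subsection{The Remote POMDP Model}

\begin{definition}
A remote POMDP consists of:
\begin{itemize}
\item Finite state and action spaces $\mc{S}$ and $\mc{A}$, with $|\mc{A}|\ge2$;\footnote{With a single action, packets have no effect on the process. If $\beta>0$, no NE then transmits, and our sufficient conditions hold trivially.}
\item An initial law $\mu_0$ and transition laws $P(s,a)$ on $\mc{S}$;
\item Task rewards $r(s,a,s')\in[0,1]$, whose mean over $s'\sim P(s,a)$ is denoted by $\bar r(s,a)$;
\item A discount factor $\gamma\in(0,1)$ and a cost $\beta\geq0$;
\item Erasure probabilities $\varepsilon,\varphi\in[0,1]$.
\end{itemize}
\end{definition}

At step $t$, the transmitter sees $s_t$ and either sends it ($c_t=1$) or stays silent ($c_t=0$). A packet is erased with probability $\varepsilon$. The receiver observes $m_t=s_t$ after a delivery, and the null symbol $m_t=\chi$ after an erasure or a silence. Each delivery triggers an ACK, which is erased with probability $\varphi$. All erasures are drawn independently. The receiver then plays $a_t$, the next state is drawn from $P(s_t,a_t)$, and both agents earn $r(s_t,a_t,s_{t+1})-\beta c_t$.

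\subsection{Histories and Policies}

The transmitter's history at step $t$ contains $s_0,\ldots,s_t$ and all earlier transmission decisions, ACK observations, and receiver actions. Its policy $\ptx$ maps this history to $c_t$. The receiver's history $h_t$ contains its earlier messages and actions, and it plays $a_t=\prx(h_t,m_t)$. As in~\cite[Sec.~IV-C]{planchon}, joint policies $\jp=\langle\ptx,\prx\rangle$ are deterministic. A randomized policy is a mixture of deterministic ones, so randomization improves neither the optimum nor a best response.

\begin{definition}
A transmission at step $t$ is \emph{revealing} if $\prx(h_t,s_t)\neq\prx(h_t,\chi)$. A joint policy is \emph{revealing} if, almost surely, all of its transmissions are revealing.
\end{definition}

The definition in~\cite{planchon} also constrains histories that never occur, on which an optimal policy can be arbitrary. Our counterexamples violate the condition with positive probability, so they apply under either definition.

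If $\jp$ is not revealing, its \emph{critical step} is the first step $t$ at which a non-revealing transmission has positive probability. For $\tau<t$, almost surely, a packet is delivered exactly when $a_\tau\neq\prx(h_\tau,\chi)$. The transmitter can thus reconstruct $h_1,\ldots,h_t$ in turn, as noted in~\cite[Lemma~3.1]{planchon}. Given the transmitter's history at the critical step, the remainder of $\jp$ is therefore a joint policy started from state $s_t$.

\subsection{Value Functions}

The value of $\jp$ from state $s$ is
\begin{equation*}
V^{\jp}(s)=\E\Big[\sum_{t\geq0}\gamma^t\big(r(s_t,a_t,s_{t+1})-\beta c_t\big)\,\Big|\,s_0=s\Big].
\end{equation*}
For a law $\mu$ on $\mc{S}$, let $V^*(\mu)=\max_{\jp}\E_{s\sim\mu}V^{\jp}(s)$. The maximum exists because the policies form a compact product of finite sets, on which the discounted value is continuous. Since the transmitter can always stay silent, $0\leq V^*\leq M$. A policy is \emph{optimal} if it attains $V^*(\mu_0)$. It is an \emph{NE} if neither agent can increase $\E_{s\sim\mu_0}V^{\jp}(s)$ by changing only its own policy.

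\section{Theoretical Analysis}\label{sec:theory}

Every optimal policy is an NE, but the two classes have different thresholds. We begin with equilibria.

\subsection{Nash Equilibria}

\begin{theorem}\label{thm:ne}
If $\beta>\gamma(1-\varepsilon)M$, then every NE is revealing, for any $\varphi$.
\end{theorem}
\begin{IEEEproof}
Let $\jp$ be non-revealing. At its critical step $t$, fix a transmitter history of positive probability at which a non-revealing packet is sent. The action $a_t$ does not depend on the fate of this packet. If $C$ is the expected value from step $t+1$ after an erasure, the value from step $t$ is at most
\begin{equation*}
-\beta+\bar r(s_t,a_t)+\gamma\big((1-\varepsilon)M+\varepsilon C\big).
\end{equation*}
Let the transmitter stay silent instead. From step $t+1$, it can secure $C$ by acting as if its packet had been erased, or at least $0$ by never transmitting again. Since $\max\{C,0\}\geq\varepsilon C$, it gains at least $\beta-\gamma(1-\varepsilon)M>0$, so $\jp$ is not an NE.
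\end{IEEEproof}

\subsection{Optimal Policies under Imperfect Communication}

An optimal policy must also withstand changes made by both agents together. This leads to our main result.

\begin{theorem}\label{thm:main}
If $\beta>\beta^*(\varphi)$, as defined in~\eqref{eq:main}, then every optimal policy is revealing.
\end{theorem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

The threshold is non-increasing in $\varphi$, so $\beta>\beta^*(0)$ covers all backward channels at once. The proof also produces an optimal policy with a compact description.

\begin{corollary}\label{cor:ti}
If $\beta>\beta^*(\varphi)$, the optimal value is the same as without a backward channel. It is attained by a policy that ignores ACKs and uses only the current state or message, the last delivered state, the action played on that delivery, and the time elapsed since then (or since step $0$, before the first delivery).
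\end{corollary}
\begin{IEEEproof}
See the end of Appendix~A.
\end{IEEEproof}

This policy is time-invariant in the sense of~\cite[Def.~3]{planchon}, except that it also stores one action.

\subsection{Special Case: The Remote Contextual Bandit}

A remote CMAB is a remote POMDP in which $P(s,a)$ does not depend on $a$. An uninformed action then has no lasting effect on the state, and the same proof gives a lower threshold.

\begin{theorem}\label{thm:cmab}
In a remote CMAB, every optimal policy is revealing if
\begin{equation}\label{eq:cmab}
\beta>\frac{\gamma\varepsilon(1-\varepsilon)}{1-\gamma+\gamma\varphi(1-\varepsilon)(1-\gamma\varepsilon)}.
\end{equation}
In particular, this holds under~\eqref{eq:source} for any $\varphi$.
\end{theorem}
\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

\section{Counterexamples and Tightness}\label{sec:examples}

In this section, we show that the thresholds of Theorems~\ref{thm:ne} and~\ref{thm:main} cannot be lowered for any $\gamma$, $\varepsilon$, and $\varphi$.

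\subsection{MDP Construction}

The \emph{guessing process} has actions $\{0,1\}$ and six states: $(\mathsf{wait},x)$ and $(\mathsf{guess},x)$ for $x\in\{0,1\}$, and two absorbing states $\mathsf{win}$ and $\mathsf{lose}$. It starts in $(\mathsf{wait},x)$, with $x$ uniform. Action $0$ leads from $(\mathsf{wait},x)$ to $(\mathsf{guess},x)$, and action $x$ leads from $(\mathsf{guess},x)$ to $\mathsf{win}$. In both cases, the other action leads to $\mathsf{lose}$. The task reward is $1$ if the next state is $\mathsf{win}$, and $0$ otherwise. The total discounted task reward is thus $\gamma M$ if $a_0=0$ and $a_1=x$, and $0$ otherwise.

\subsection{Revealing Policy Conditions}

\begin{theorem}\label{thm:sharp}
In the guessing process, for any $\varphi$:
\begin{itemize}
\item[(a)] If $\beta\leq\gamma(1-\varepsilon)M$, some NE is not revealing;
\item[(b)] If $\beta\leq\beta^*(\varphi)$, some optimal policy is not revealing. If $\beta<\beta^*(\varphi)$, no optimal policy is revealing.
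\end{itemize}
\end{theorem}
\begin{IEEEproof}
(a) The transmitter sends only at step $0$, and only if $x=1$. The receiver plays $a_0=0$, and plays $a_1=1$ exactly when a packet arrived at step $0$. This policy is not revealing.

For the transmitter, later packets are useless because they are ignored. If $x=0$, it already obtains the maximum value $\gamma M$. If $x=1$, sending at step $0$ yields $\gamma(1-\varepsilon)M-\beta\geq0$, while silence yields $0$. The receiver cannot affect the cost, and it guesses a most likely value of $x$: a packet implies $x=1$, and otherwise $x=0$ has probability $1/(1+\varepsilon)\geq1/2$. The policy is therefore an NE.

(b) Since $\varepsilon\leq1-\gamma(1-\varepsilon)$, we have $\beta\le\beta^*(0)\leq\gamma(1-\varepsilon)M$. Hence
\begin{equation*}
L:=\gamma\big((1-\varepsilon)M-\beta\big)\geq0.
\end{equation*}
Consider a revealing policy whose receiver plays $\alpha_0,\alpha_1$ when it hears nothing, and suppose that $x\neq\alpha_1$. If $\alpha_0=1$, winning requires a delivery at step $0$. If $\alpha_0=0$, a delivery at step $0$ triggers action $1$ and loses, so winning requires a delivery at step $1$. Either way, the reward $\gamma M$ requires one particular transmission, which has discounted cost at least $\gamma\beta$ and succeeds with probability $1-\varepsilon$. The value for this $x$ is thus at most $L$. Consequently, every revealing policy has value at most $(\gamma M+L)/2$.

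Now let the transmitter stay silent if $x=0$. If $x=1$, it sends at step $0$, and sends again at step $1$ unless it has received an ACK. The receiver plays $a_0=0$, and plays $a_1=1$ exactly when some packet has arrived. This policy is not revealing. Its value is $\gamma M$ for $x=0$. With $q=(1-\varepsilon)(1-\varphi)$, its value for $x=1$ is
\begin{multline*}
-\beta+\gamma\big((1-\varepsilon^2)M-(1-q)\beta\big)\\
=L+(1-\gamma q)\big(\beta^*(\varphi)-\beta\big).
\end{multline*}
It is therefore at least as good as every revealing policy, and strictly better if $\beta<\beta^*(\varphi)$.
\end{IEEEproof}

Part (a) uses the mechanism of babbling equilibria~\cite{crawford}: a message that is ignored is not worth sending, and a message that is never sent can be ignored. It also works in a CMAB. Let $(\mathsf{wait},x)$ always lead to an absorbing state $(\mathsf{guess},x)$, give unit reward to action $0$ in the former and to action $x$ in the latter, and let the receiver repeat $a_1$ forever. The same verification gives a non-revealing NE for $\beta\le\gamma(1-\varepsilon)M$. The bandit statement~\cite[Thm.~4]{planchon}, which claims the threshold $\gamma\varepsilon(1-\varepsilon)/(1-\gamma^2)$ for all NEs, thus fails as well.

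\subsection{Optimality Performance Gap}

Take $\gamma=0.9$, $\varepsilon=\varphi=0.1$, and $\beta=1$. Condition~\eqref{eq:source} holds, as its right-hand side is $0.81$. However, revealing policies earn at most $8.1$, while the policy in part (b) earns $8.3695$. By Theorem~\ref{thm:main}, the optimal value for $\varphi=1$ is also at most $8.1$. Removing the backward channel therefore strictly reduces the optimal value, even though~\eqref{eq:source} holds.

The examples locate two gaps in~\cite[App.~A]{planchon}. First, that argument changes only the transmitter's policy, but assumes that the receiver makes full use of the postponed packet. The receiver in part (a) does not. Second, it discards as non-negative the term in which the original policy is silent at step $t+1$. In part (b), this term equals $-\gamma q\beta$, because an ACK saves a retransmission. This saving is exactly the difference between~\eqref{eq:source} and~\eqref{eq:main}.

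\section{Conclusion and Future Work}\label{sec:conc}

We determined the worst-case cost thresholds above which all NEs, and all optimal policies, of a finite remote POMDP with task rewards in $[0,1]$ are revealing. The constant of~\cite{planchon} is valid for optimal policies when there is no backward channel, and for optimal policies in remote CMABs, but not in general. We have not determined whether the bandit threshold~\eqref{eq:cmab} is sharp, or whether the stored action in Corollary~\ref{cor:ti} can be dropped.

\section*{Use of AI Disclosure}

This paper, including its proofs, was written by an AI system. The numbers in Sec.~\ref{sec:examples} come from the closed-form expressions given there, and no simulations were run.

\appendix
\section*{A. Proof of Theorem~\ref{thm:main}}

We compare each policy with a revealing one whose receiver acts in the same way as long as it hears nothing. Define
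\begin{align*}
Q(s,a)&=\bar r(s,a)+\gamma V^*(P(s,a))\in[0,M],\\
W(s)&=\max_{a\in\mc{A}} Q(s,a).
\end{align*}
Start any policy $\jp$ from $s$, and condition on the channel outcomes of step $0$. What follows is a joint policy started from the law $P(s,a_0)$, so the conditional value is at most $Q(s,a_0)-\beta c_0$. In particular,
\begin{equation}\label{eq:upper}
V^{\jp}(s)\leq W(s)-\beta c_0.
\end{equation}
Applying this to an optimal policy for $P(s,a)$ gives
\begin{equation}\label{eq:qw}
Q(s,a)\leq\bar r(s,a)+\gamma\,\E_{s'\sim P(s,a)}W(s').
\end{equation}

The \emph{default sequence} $\alpha=(\alpha_0,\alpha_1,\ldots)$ of a policy lists the receiver's actions when all its messages are $\chi$. Write $\alpha^+=(\alpha_1,\alpha_2,\ldots)$. Below, $\E$ denotes the mean over $s'\sim P(s,\alpha_0)$. For all sequences $\alpha$ and states $s$, set
\begin{align*}
G_\alpha(s)&=\max_{a\neq\alpha_0}Q(s,a),\\
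N_\alpha(s)&=\bar r(s,\alpha_0)+\gamma\,\E F_{\alpha^+}(s'),\\
F_\alpha(s)&=\max\big\{N_\alpha(s),\,-\beta+(1-\varepsilon)G_\alpha(s)+\varepsilon N_\alpha(s)\big\}.
\end{align*}
This Bellman equation is a $\gamma$-contraction, so it has a unique bounded solution $F$. Iterating from $0$ shows that $F\geq N\geq0$.

A single policy $\jp^\alpha$ has value $F_\alpha(s)$ from every $s$. Until the first delivery, the receiver follows $\alpha$, and the transmitter sends when the second term of the maximum is larger, for the current state and the current shift of $\alpha$. On the first delivery, say of $s$, the receiver plays an action $a$ attaining $G$. Since $a$ is not the default action, the transmitter learns of the delivery. Both agents then restart with an optimal policy for $P(s,a)$.

\begin{lemma}\label{lm:gap}
Let $D=\beta+\varepsilon M$. For all $\alpha$ and $s$,
\begin{equation}\label{eq:gap}
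W(s)-F_\alpha(s)\leq D.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $d\le M$ be the supremum of the left-hand side. If $W(s)=G_\alpha(s)$, then $F_\alpha(s)\geq-\beta+(1-\varepsilon)W(s)$, so the difference is at most $D$. Otherwise $W(s)=Q(s,\alpha_0)$, and the difference is at most $\gamma d$, by~\eqref{eq:qw} and $F_\alpha\geq N_\alpha$. Thus $d\leq\max\{D,\gamma d\}$, which gives $d\leq D$.
\end{IEEEproof}

Now put
\begin{equation}\label{eq:delta}
K=\max\{\beta,\,(1-\varepsilon)(D-\varphi\beta)\},\qquad\delta=\beta-\gamma K.
\end{equation}
Condition~\eqref{eq:main} implies $\beta>0$, and it rearranges to $\beta>\gamma(1-\varepsilon)(D-\varphi\beta)$. Hence $\delta>0$.

\begin{lemma}\label{lm:dom}
Assume~\eqref{eq:gap} and $\delta>0$. Every policy $\jp$ with default sequence $\alpha$ satisfies $V^{\jp}(s)\leq F_\alpha(s)$. If $\jp$ begins with a non-revealing transmission in $s$, then $V^{\jp}(s)\leq F_\alpha(s)-\delta$.
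\end{lemma}
\begin{IEEEproof}
Let $\Delta\in[0,M]$ be the least non-negative number such that $V^{\jp}(s)\leq F_\alpha(s)+\Delta$ for every state $s$ and every policy $\jp$, where $\alpha$ is the default sequence of $\jp$. Fix $\jp$ and $s$. After the receiver observes $m_0=\chi$, its default sequence is $\alpha^+$. So if $\jp$ begins with a silence, its value is at most $N_\alpha(s)+\gamma\Delta$. If it begins with a revealing transmission, its value is at most
\begin{equation*}
-\beta+(1-\varepsilon)G_\alpha(s)+\varepsilon\big(N_\alpha(s)+\gamma\Delta\big).
\end{equation*}
In both cases, $V^{\jp}(s)\leq F_\alpha(s)+\gamma\Delta$.

Suppose now that $\jp$ begins with a non-revealing transmission, so that $a_0=\alpha_0$. From step $1$, the transmitter follows some policy $T_1$ if it got an ACK, and $T_0$ otherwise. The receiver follows some policy $R_1$ if it got the packet, and $R_0$ otherwise. For each next state $s'$, let
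\begin{align*}
X_{ij}&=V^{\langle T_i,R_j\rangle}(s')-F_{\alpha^+}(s'),\\
Z&=(1-\varepsilon)\big((1-\varphi)X_{11}+\varphi X_{01}\big)+\varepsilon X_{00},
\end{align*}
so that
\begin{equation}\label{eq:split}
V^{\jp}(s)=-\beta+N_\alpha(s)+\gamma\,\E Z.
\end{equation}
We have $X_{00}\leq\Delta$, as $R_0$ has default sequence $\alpha^+$. By~\eqref{eq:upper} and~\eqref{eq:gap}, we also have $X_{ij}\leq D$, and $X_{ij}\leq D-\beta$ if $T_i$ begins by transmitting in $s'$. We claim that $Z\leq K+\Delta$.

\emph{Case 1: $X_{01}\leq D-\beta$.} The bounds above give $Z\leq(1-\varepsilon)(D-\varphi\beta)+\varepsilon\Delta\leq K+\Delta$.

\emph{Case 2: $X_{01}>D-\beta$.} Then $T_0$ begins with a silence in $s'$. We may assume that $T_1$ does too: otherwise $X_{11}\leq D-\beta<X_{01}$, and replacing $T_1$ by $T_0$ does not decrease $Z$. The packet can now be postponed into this unused slot. Define a policy $\jp'$, started from $s'$, that transmits at once. Its receiver runs $R_1$ if this packet arrives and $R_0$ otherwise, in both cases treating the first message as $\chi$. Its transmitter continues with $T_1$ if an ACK returns and with $T_0$ otherwise, in both cases recording the first step as a silence. The three pairs $\langle T_i,R_j\rangle$ occur with the same probabilities as in $Z$, so
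\begin{equation*}
V^{\jp'}(s')=-\beta+F_{\alpha^+}(s')+Z.
\end{equation*}
The default sequence of $\jp'$ is $\alpha^+$, so the left-hand side is at most $F_{\alpha^+}(s')+\Delta$. Hence $Z\leq\beta+\Delta\leq K+\Delta$.

The claim and~\eqref{eq:split} give
\begin{equation}\label{eq:strict}
V^{\jp}(s)\leq F_\alpha(s)+\gamma\Delta-\delta.
\end{equation}
Whatever the first step of $\jp$, we have shown that $V^{\jp}(s)\leq F_\alpha(s)+\gamma\Delta$. Thus $\Delta\leq\gamma\Delta$, so $\Delta=0$. This is the first assertion, and~\eqref{eq:strict} becomes the second.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\jp$ be non-revealing, with critical step $t$. Choose a receiver history $h$ such that, with positive probability, $h_t=h$ and a non-revealing packet is sent at step $t$. Let $\alpha$ be the receiver's default sequence from $h$ onward. Both agents know whether $h_t=h$, so they can switch to $\jp^\alpha$ at step $t$ on this event. Given any transmitter history on this event, the switch changes the value from step $t$ to $F_\alpha(s_t)$. By Lemma~\ref{lm:dom}, this is never a loss, and with positive probability it is a gain of at least $\delta$. Hence $\jp$ is not optimal.
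\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ti}]
For each law $\mu$, let $\alpha(\mu)$ be the default sequence of an optimal policy for $\mu$. By Lemma~\ref{lm:dom}, $\jp^{\alpha(\mu)}$ is optimal for $\mu$, whichever optimal policies it uses to restart. Begin with $\jp^{\alpha(\mu_0)}$, and restart with $\jp^{\alpha(P(s,a))}$ whenever a delivery of $s$ is answered by $a$. Applying this rule to the first $n$ deliveries gives an optimal policy, which agrees for $n$ steps with the policy that always applies it. By discounting, the latter is optimal too. It uses only the stated information and ignores ACKs, so it has the same value for $\varphi=1$. Conversely, any policy for $\varphi=1$ can be played for any $\varphi$ by ignoring ACKs.
\end{IEEEproof}

\section*{B. Proof of Theorem~\ref{thm:cmab}}

Only the constant in Lemma~\ref{lm:gap} changes. Let $d$ be as in its proof. Since transitions do not depend on the action, \eqref{eq:qw} gives $W(s)-N_\alpha(s)\leq1+\gamma d$. If $W(s)=G_\alpha(s)$, then
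\begin{align*}
W(s)-F_\alpha(s)&\leq\beta+\varepsilon\big(W(s)-N_\alpha(s)\big)\\
&\leq\beta+\varepsilon(1+\gamma d).
\end{align*}
Otherwise, the difference is at most $\gamma d$, as before. Hence~\eqref{eq:gap} holds with $D=(\beta+\varepsilon)/(1-\gamma\varepsilon)$. For this $D$, condition~\eqref{eq:cmab} implies $\beta>0$ and rearranges to $\beta>\gamma(1-\varepsilon)(D-\varphi\beta)$. So $\delta>0$ in~\eqref{eq:delta}, and Lemma~\ref{lm:dom} and the proof of Theorem~\ref{thm:main} apply unchanged.\hfill\IEEEQED

\end{document}
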